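\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathrm{E}}

\title{A short proof of the null consistency of MMRM estimators\\ under missing-not-at-random mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In longitudinal clinical trials, the mixed model for repeated measures (MMRM) is often fitted although dropout may be missing not at random. Maruo et al.\ (2026) proved that the estimated between-group differences still converge to zero if the groups share one outcome distribution, missingness is monotone, and the observation probabilities are proportional across groups. Their proof uses block matrix inversion, a triangular factorization, and uniform convergence over covariance matrices. We give a proof of the same theorem that needs none of these. One matrix multiplication shows that the fitted mean also solves the score equation of the trial truncated at any visit. Subtracting consecutive equations expresses the fitted mean through the averages of the subjects still under observation, and the law of large numbers finishes the argument. As in the original theorem, finite first moments suffice, and the covariance estimator may have any positive-definite limit. A two-visit example shows that monotonicity cannot be removed from the statement.
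\end{abstract}

\section{Introduction}

Most trials with repeated measurements lose some participants before the last visit. Whether these losses distort a treatment comparison depends on who leaves: unequal dropout rates need not cause bias, and equal rates do not rule it out \citep{bell}. For continuous outcomes, the usual analysis is the mixed model for repeated measures (MMRM) \citep{mallinckrodt}. Its standard justification assumes that the data are missing at random \citep{little}, and gives no guarantee when they are missing not at random (MNAR).

\citet{maruo} identified a class of MNAR mechanisms under which the MMRM comparison remains centered at zero when treatment has no effect. They assumed that, at each visit, the probabilities of observation given the full outcome vector are proportional across groups. The subjects still under observation then have the same outcome distribution in every group. The difficulty is that the MMRM pools the dropout patterns according to their frequencies, which do differ between groups, so one must show that these frequencies cancel. Maruo et al.\ did so in three steps. They computed the limit of the estimator for a fixed covariance matrix, inverted the expected information by block inversion and a triangular factorization, and passed to an estimated covariance matrix by uniform convergence. Theirs is the only proof of the theorem that we know of.

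The closest earlier work concerns explicit estimators for monotone normal samples. \citet{anderson} obtained them by factoring the likelihood into successive regressions; see also \citet{jinadasa} and \citet[Chapter~7]{little}. \citet{tang17} used the LDL decomposition of the covariance matrix to give closed forms for the MMRM, both for restricted maximum likelihood and for a known covariance matrix. These formulas offer another route to the theorem, but a self-contained proof along that route must still carry out the factorization.

In this study, we obtain the cancellation directly from the score equation, without factoring the likelihood or any matrix. The argument multiplies the equation by one matrix, takes a difference, and sums. The resulting formula is the classical estimator in different notation, and it is the sample version of the limit found by Maruo et al. Our contribution is its derivation, which reduces the proof of their theorem to a few lines.

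\section{Null consistency under proportional observation}

\subsection{Setting and observation condition}

We use the setting of \citet{maruo}. Each subject has a group label $G\in\{1,\ldots,K\}$, where $K\geq2$, and a full outcome vector $\Y=(Y_1,\ldots,Y_T)^\top$. The indicator $\mathcal{R}_t$ equals one when $Y_t$ is observed and zero otherwise. Within each group, subjects are independent and identically distributed. The MMRM uses $N(\mu^{(g)},\Sigma)$ as a working model for group $g$, with unrestricted mean vectors.

The \emph{global null hypothesis} $H_0$ states that $\Y$ has the same density $f$ in all groups. The \emph{proportional observation condition} states that there are constants $c_{g,t}>0$, with $c_{1,t}=1$, such that
\begin{equation}\label{eq:po}
\Pr(\mathcal{R}_t=1\mid \Y=y,G=g)=c_{g,t}\,\pi_t(y)
\qquad\text{for all $g$, $t$, and $y$}.
\end{equation}
Here $\pi_t$ is the observation probability in group 1. It may depend on every coordinate of $y$, observed or not.

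\subsection{Main result under monotone missingness}

Missingness is monotone if $\mathcal{R}_1\geq\cdots\geq\mathcal{R}_T$. A subject is then observed at exactly the first $R=\sum_t\mathcal{R}_t$ visits. For a symmetric positive-definite $T\times T$ matrix $\Omega$ with leading $t\times t$ submatrix $\Omega_t$, define the $T\times T$ matrices
\[
C_0=O,\qquad
C_t=C_t(\Omega)=\begin{bmatrix}\Omega_t^{-1}&O\\O&O\end{bmatrix},
\quad t=1,\ldots,T,
\]
so that $C_T=\Omega^{-1}$. This way of writing the likelihood weights is used by \citet{schuler} and \citet{maruo}. With the covariance matrix set to $\Omega$, maximizing the observed-data likelihood means taking $\hat\mu^{(g)}(\Omega)$ to be the minimizer over $\mu\in\mathbb{R}^T$ of
\begin{equation}\label{eq:gls}
\sum_{i:\,G_i=g}(\Y_i-\mu)^\top C_{R_i}(\Y_i-\mu).
\end{equation}
Maruo et al.\ exclude subjects with $R=0$. Such subjects add nothing to \eqref{eq:gls}, and our proof applies with or without them.

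\begin{theorem}[\citealp{maruo}]\label{thm:main}
Assume monotone missingness, $H_0$, and condition \eqref{eq:po}. For every group $g$, assume
\[
\Pr(G=g)>0,\qquad \Pr(R=T\mid G=g)>0,\qquad \E(\|\Y\|\mid G=g)<\infty .
\]
Let all group sizes tend to infinity, and let the covariance estimator $\hat\Sigma$ converge in probability to a positive-definite matrix $\Sigma^*$. Then, for all groups $g$ and $g'$,
\[
\hat\mu^{(g)}(\hat\Sigma)-\hat\mu^{(g')}(\hat\Sigma)\xrightarrow{p}\boldsymbol{0}.
\]
\end{theorem}

These are the hypotheses and conclusion of the original theorem. In particular, $f$ need not be normal, $\Sigma^*$ need not be the covariance matrix of $\Y$, and $\hat\Sigma$ may be computed from the same data as the means.

Appendix~\ref{app:proof} contains the complete proof. It does not depend on the examples below.

\subsection{Intuition and examples}

Imagine discarding all measurements after visit $t$ while keeping $\Omega$ fixed. This replaces $R_i$ by $\min(R_i,t)$. The proof rests on the identity
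\[
C_t\,\Omega\,C_s=C_{\min(s,t)},
\]
which says that multiplying the score by $C_t\Omega$ performs exactly this truncation. The fitted mean therefore solves the score equation of every truncated trial. The trials truncated at $t$ and at $t-1$ differ only in the subjects observed at visit $t$, and the weight of each such subject changes by the same matrix $C_t-C_{t-1}$. In the difference of the two equations, the number of these subjects is a scalar factor and can be divided out. This is why the dropout frequencies cancel.

The identity is a form of a familiar fact. If $Z\sim N(\boldsymbol{0},\Omega)$, then $\Omega C_tZ=\E(Z\mid Z_1,\ldots,Z_t)$, and the identity is the tower property. Its use here parallels the missing information principle, in which the score of reduced data is a conditional expectation of the score of fuller data \citep{orchard}. The appendix verifies it directly from the definition of $C_t$.

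\medskip\noindent\textbf{Example 1: Two visits with monotone missingness.}\par\nopagebreak

Let $T=2$, and let $\beta$ be the ratio of the $(1,2)$ entry of $\Omega$ to its $(1,1)$ entry. In one group, write $\bar y_1$ for the average of all first measurements and $(\tilde y_1,\tilde y_2)$ for the average among completers. The equation truncated at visit 1 gives $\hat\mu_1=\bar y_1$. Subtracting it from the full equation gives $\hat\mu_2-\beta\hat\mu_1=\tilde y_2-\beta\tilde y_1$. Thus,
\[
\hat\mu_2=\tilde y_2+\beta(\bar y_1-\tilde y_1),
\]
which has the form of the regression estimator of \citet{anderson}. Under the assumptions of Theorem~\ref{thm:main}, each of the three averages has a limit common to all groups.

\medskip\noindent\textbf{Example 2: Two visits with nonmonotone missingness.}\par\nopagebreak

The argument needs nested sets of observed visits, and without them the conclusion can fail. Let $T=K=2$. In both groups, let $\Y$ be normal with mean zero, unit variances, and correlation $\rho$, where $0<|\rho|<1$. Suppose that $\Sigma^*$ is not diagonal; it may, for instance, be the true covariance matrix. Put $\pi(y)=1$ if $y_2>\rho y_1$ and $\pi(y)=1/2$ otherwise. Given $\Y=y$, assign the observation patterns the probabilities
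\[
\begin{array}{c|ccc}
 & Y_1\text{ only} & \text{both} & Y_2\text{ only}\\ \hline
G=1 & 1-\pi(y) & \pi(y) & 0\\
G=2 & 1-\pi(y) & \pi(y)-1/2 & 1/2
\end{array}
\]
Condition \eqref{eq:po} holds with $c_{2,1}=1/2$ and $c_{2,2}=1$. The probabilities of complete observation are $3/4$ and $1/4$.

Let $S_g(\mu)$ be the expected score per subject in group $g$ at $\Sigma^*$. It is affine in $\mu$, and its linear part is invertible because complete observation has positive probability. The coefficients of the average sample score converge to those of $S_g$, so $\hat\mu^{(g)}(\hat\Sigma)$ converges to the unique root of $S_g$. Since $Y_1$ is independent of $Y_2-\rho Y_1$, and hence of $\pi(\Y)$, Example~1 shows that the root of $S_1$ is $(0,m)^\top$, where
\[
m=\E\{\pi(\Y)(Y_2-\rho Y_1)\}\big/\E\{\pi(\Y)\}>0.
\]
A subject with only $Y_2$ observed has weight matrix $B=\mathrm{diag}(0,1/\Sigma^*_{22})$. The table and $\E(\Y)=\boldsymbol{0}$ therefore give
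\[
S_2(\mu)=S_1(\mu)+\tfrac12\{(\Sigma^*)^{-1}-B\}\mu .
\]
At $(0,m)^\top$, the first coordinate is $\tfrac{m}{2}\{(\Sigma^*)^{-1}\}_{12}\neq0$. The two estimators thus have different limits.

\section{Discussion}

In this study, we derived the theorem of \citet{maruo} from the truncation property of the MMRM score. Multiplying and differencing the score equation replaces both the limit calculation in their Proposition~2 and the factorization in their Lemma~3. The information matrix is never inverted explicitly. Because the resulting formula is exact in finite samples, $\hat\Sigma$ can be substituted into it, which removes the uniform convergence step leading to their Proposition~4. We retain their final observation, that $c_{g,t}$ cancels in the conditional mean of $\Y$ given $R\geq t$.

The argument also needs less than a proof through the closed forms of \citet{anderson} or \citet{tang17}. There, one constructs a triangular factor or the equivalent sequence of regressions, checks that it serves every dropout pattern, solves for transformed means, and transforms back. Here the means stay in their original coordinates, and the matrix identity that does the work follows from $\Omega_t\Omega_t^{-1}=I$.

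The limitations of the theorem remain. First, it concerns only the centering of the estimator under the global null hypothesis. A valid test also needs a suitable variance estimator, and the usual ones can be too small when the missingness mechanisms differ between groups \citep{tang26}. Second, its model has no baseline covariates. Third, it requires monotone missingness. Maruo et al.\ left general patterns for future work, and Example~2 shows that such an extension must assume more than the visitwise condition \eqref{eq:po}.

In conclusion, under monotone missingness the fitted mean depends on the data only through the covariance estimate and the averages of the subjects remaining at each visit. Under the global null hypothesis, proportional observation gives these averages the same limits in every group.

\appendix
\section{Proof of Theorem 1}\label{app:proof}

Fix a group $g$, and let $i$ run over its subjects. Let $\bar{\Y}_t$ be the average of the vectors $\Y_i$ with $R_i\geq t$.

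\begin{proposition}\label{prop:formula}
If $\Omega$ is positive definite and some subject in the group has $R_i=T$, then
\begin{equation}\label{eq:formula}
\hat\mu^{(g)}(\Omega)=\Omega\sum_{t=1}^T(C_t-C_{t-1})\bar{\Y}_t .
\end{equation}
\end{proposition}

\begin{proof}
Every $C_t$ is positive semidefinite and $C_T$ is positive definite. Hence \eqref{eq:gls} has a unique minimizer $\hat\mu$, which satisfies the score equation
\[
\sum_i C_{R_i}(\Y_i-\hat\mu)=\boldsymbol{0}.
\]
For $s\leq t$, the first $t$ rows of $\Omega C_t-I$ are zero, and so are the last $T-t$ columns of $C_s$. Thus $C_s\Omega C_t=C_s$ and, by transposition, $C_t\Omega C_s=C_s$. Multiplying the score equation on the left by $C_t\Omega$ therefore gives
\[
\sum_i C_{\min(R_i,t)}(\Y_i-\hat\mu)=\boldsymbol{0},\qquad t=0,\ldots,T.
\]
Subtract the equation for $t-1$ from that for $t$. The subjects with $R_i<t$ cancel, and dividing by the number of remaining subjects leaves
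\[
(C_t-C_{t-1})(\bar{\Y}_t-\hat\mu)=\boldsymbol{0},\qquad t=1,\ldots,T.
\]
Summing over $t$ gives \eqref{eq:formula}, because $\sum_{t=1}^T(C_t-C_{t-1})=\Omega^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vector $\Y$ is integrable, and $\Pr(R\geq t\mid G=g)\geq\Pr(R=T\mid G=g)>0$. The law of large numbers, $H_0$, and \eqref{eq:po} give
\[
\bar{\Y}_t\xrightarrow{p}\E(\Y\mid R\geq t,G=g)
=\frac{c_{g,t}\int y\,\pi_t(y)f(y)\,dy}{c_{g,t}\int\pi_t(y)f(y)\,dy}=:\nu_t,
\]
which does not depend on $g$. With probability tending to one, the group contains a subject with $R_i=T$ and $\hat\Sigma$ is positive definite, so \eqref{eq:formula} holds with $\Omega=\hat\Sigma$. Its right-hand side is continuous in $(\Omega,\bar{\Y}_1,\ldots,\bar{\Y}_T)$ for positive-definite $\Omega$. Hence
\[
\hat\mu^{(g)}(\hat\Sigma)\xrightarrow{p}
\Sigma^*\sum_{t=1}^T\{C_t(\Sigma^*)-C_{t-1}(\Sigma^*)\}\nu_t .
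\]
This limit is the same for every group, which proves the theorem.
\end{proof}

\end{document}
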